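# From Visit Counts to Equilibrium: Failure and Almost-Sure Convergence of Fictitious Self-Play

Claude

*Autonomous unpublished manuscript*

## Abstract

This work studies fictitious self-play (FSP) in two-player zero-sum extensive-form games with a fixed number of episodes per iteration. FSP and its neural version (NFSP) learn the average strategy from the recorded actions of past best responses, so each record is weighted by how often the opponent lets play reach it. Heinrich, Lanctot, and Silver (2015) suggested that this bias may vanish over time, and asked whether convergence can be guaranteed with a finite budget per iteration. We show that the bias need not vanish. In a game with five information sets, tabular FSP and NFSP with exact best responses and unlimited memory cycle forever with probability arbitrarily close to one, and their duality gap returns infinitely often to nearly its largest possible value. We then answer the finite-budget question affirmatively. After each record is divided by an empirical visit frequency, a model-free FSP algorithm with one episode per iteration converges almost surely to the set of Nash equilibria in every finite zero-sum game with perfect recall. We also show that dropping all reach weights, as in the sequential fictitious play of Hendon, Jacobsen, and Sloth (1996), fails. Technically, our main counterexample uses low-stakes decisions to control how often a high-stakes decision is sampled, which creates a feedback loop that the zero-sum structure does not constrain.

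## 1 Introduction

Fictitious play is one of the oldest learning rules for games (Brown, 1951). Each player repeatedly best responds to the average of the opponent's past strategies, and in two-player zero-sum games the averages approach the set of Nash equilibria (Robinson, 1951).

Fictitious self-play (Heinrich et al., 2015) and neural fictitious self-play (Heinrich and Silver, 2016) carry this rule to large games with imperfect information. They compute the best response by reinforcement learning. They obtain the average strategy by supervised learning on a memory of the decisions made by past best responses. With a table in place of a neural network, the second step amounts to counting actions at each information set.

These counts do not reproduce the average used in fictitious play. A decision enters the memory only when the opponent lets play reach it, and the opponent changes over time. Heinrich et al. (2015) pointed out this bias and suggested that it might decay, because the opponent's average moves more and more slowly. They left open whether FSP can be guaranteed to converge with a finite computational budget per iteration. To our knowledge, neither question has been settled.

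### 1.1 Main Contributions

**Visit-Count Averaging Can Fail.** We construct a zero-sum game with five information sets in which count-based FSP, started from an empty memory, stays far from equilibrium with probability arbitrarily close to one (cf. Theorem 1). The result holds for exact and for asymptotically exact best responses. It covers the sampling schemes of FSP and NFSP, the latter for every anticipatory parameter up to $1/5$, which includes the standard value $0.1$. Every information set is reached with positive probability under every strategy profile, so the failure is not caused by unexplored parts of the tree.

**Convergence with One Episode per Iteration.** We give a version of FSP that converges almost surely in every finite two-player zero-sum game with perfect recall (cf. Theorem 2). Each player observes only its own trajectory and payoff, learns its best response by $Q$-learning, and performs work only at the information sets it visits.

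**The Necessity of Reach Weights.** A simpler way to remove the opponent's influence is to weight all iterations equally at every information set. We show that this rule fails in a two-stage version of rock-paper-scissors (cf. Proposition 1).

**Technical Contributions.** In a zero-sum game, influence through payoffs is reciprocal. Influence through sampling rates is not: one decision can determine how fast another is learned at no cost to either player. We use this to turn the damped oscillation of fictitious play in matching pennies into a sustained one. The analysis is a pathwise induction over half-cycles, supported by a multiplicative concentration bound that is valid from the first sample.

### 1.2 Related Literature

**Fictitious Play in Normal Form.** Robinson's theorem extends to best responses with vanishing errors (van der Genugten, 2000; Leslie and Collins, 2006). Shapley (1964) showed that general-sum games can produce cycles of geometrically growing length. Our cycles grow in the same way, but occur in a zero-sum game. Moon (2026) studies the failure of zero-sum fictitious play to converge to a single equilibrium, whereas in our examples the duality gap itself does not vanish. The anticipatory dynamics used by NFSP are due to Shamma and Arslan (2005).

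**Fictitious Play in Extensive Form.** Fudenberg and Kreps (1995) studied beliefs formed from observed play, where errors can persist at information sets that are not reached. Hendon et al. (1996) averaged behavior strategies with equal weights and showed that limits, when they exist, are sequential equilibria. The closest work to ours is Heinrich et al. (2015). They proved convergence of a full-width algorithm that weights each iteration by the player's own reach probability, and showed that sampling against a *fixed* fully mixed opponent targets the same average. Their counting model, and later NFSP, sample against a changing opponent and were evaluated empirically. Pérolat et al. (2018) analyzed an actor-critic form of fictitious play for multistage games with observed states.

**Learning from Sampled Trajectories.** Other families of algorithms solve zero-sum extensive-form games from samples and come with rates (Lanctot et al., 2009; Kozuno et al., 2021; Fiegel et al., 2026). Theorem 2 concerns the fictitious-play family and does not improve those rates. Dividing an averaging update by a *known* sampling probability is standard in Monte Carlo counterfactual regret minimization (Lanctot, 2013). Replacing an unknown sampling probability by an empirical visit frequency is the implicit importance sampling that Chen and Nanda (2025) identified in average-reward $Q$-learning. We use a recency-weighted frequency, together with a two-timescale argument of the kind in Borkar (1997) and Leslie and Collins (2006).

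## 2 From Extensive-Form Games to Weighted Averaging

In this section, we introduce the model and then describe the average that fictitious play requires.

### 2.1 Background on Extensive-Form Games

Consider a finite two-player zero-sum extensive-form game with perfect recall, in which every chance move has positive probability. A strategy $\sigma^i$ of player $i$ assigns a distribution $\sigma^i(\cdot\mid I)$ over the actions $\mathcal A(I)$ to each of the player's information sets $I$. Let $U(\sigma^1,\sigma^2)$ be the expected payoff of player 1, which player 2 minimizes. The duality gap is

$$
\operatorname{Gap}(\sigma)=\max_{\nu^1}U(\nu^1,\sigma^2)-\min_{\nu^2}U(\sigma^1,\nu^2).
$$

It vanishes exactly at Nash equilibria. An $\epsilon$-best response is a strategy whose expected payoff is within $\epsilon$ of the best achievable against the given opponent.

For an information set $I$ of player $i$, let $\phi^\sigma(I)$ be the product of the probabilities of the player's own actions leading to $I$. The vector $\phi^\sigma(I,a)=\phi^\sigma(I)\sigma^i(a\mid I)$ is the player's *realization plan*. The payoff $U$ is affine in each player's realization plan (von Stengel, 1996). A mixture of strategies selects one of them at the start of an episode, and corresponds to the same convex combination of realization plans.

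By perfect recall, the probability of visiting $I$ factors as $\phi^\sigma(I)\,w^\sigma(I)$, where $w^\sigma(I)$ depends only on chance and the opponent.

### 2.2 The Average Required by Fictitious Play

We use the following special case of the convergence theorem for generalized weakened fictitious play.

**Lemma 1** (Leslie and Collins, 2006). *Let $\beta_1,\beta_2,\dots$ be strategy profiles in a finite two-player zero-sum game. For each player $i$, let $\bar\beta^i_t$ be the uniform mixture of $\beta^i_1,\dots,\beta^i_{t-1}$. If each $\beta^i_t$ is an $\epsilon_t$-best response to $\bar\beta_t^{-i}$ and $\epsilon_t\to0$, then $\operatorname{Gap}(\bar\beta_t)\to0$.*

At each information set that it reaches, the uniform mixture plays

$$
\bar\beta_t(a\mid I)=\frac{\sum_{k<t}\phi^{\beta_k}(I)\,\beta_k(a\mid I)}{\sum_{k<t}\phi^{\beta_k}(I)}. \tag{1}
$$

The correct weight of iteration $k$ is therefore the player's own reach probability (Heinrich et al., 2015). Section 3 studies what happens when this weight is multiplied by $w(I)$. Section 4 removes that factor using samples alone, and Section 5 replaces the weight by one.

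## 3 Fictitious Self-Play with Visit Counts

This section presents the count-based algorithm and our negative result.

### 3.1 Algorithm

> **Algorithm 1: Fictitious Self-Play with Visit Counts**
>
> **Input:** a batch size $m\ge1$, a recording probability $\lambda\in(0,1]$, and mixing weights $\mu_t\in[0,1]$. All counts $N(I,a)$ start at zero.
>
> For $t=0,1,2,\dots$:
> 1. Set $\pi_t(a\mid I)=N(I,a)/\sum_bN(I,b)$, or the uniform distribution if the denominator is zero.
> 2. Choose a profile $\beta_t$ of approximate best responses.
> 3. Repeat $m$ times, with fresh randomness. For each player $i$, with probability $\lambda$, sample an episode in which $i$ follows $\beta^i_t$ and the opponent follows the mixture $(1-\mu_t)\pi^{-i}_t+\mu_t\beta_t^{-i}$. Add one to $N(I,a)$ for every decision $(I,a)$ of player $i$ in that episode.
>
> **Output:** $\{\pi_t\}$.

Within one repetition, the two players' episodes may be coupled arbitrarily. In particular, they may be the same episode. We impose the following condition on Line 2.

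**Assumption 1.** There are a constant $\eta\in[0,1/5]$ and a deterministic sequence $\epsilon_t\to0$ such that, for $t\ge2$, each $\beta_t^i$ is an $\epsilon_t$-best response to $(1-\eta)\pi_t^{-i}+\eta z_t^{-i}$. Here $z_t^{-i}$ is any mixture of the strategies $\beta_k^{-i}$ with $t/2\le k\le t$.

FSP with the counting model corresponds to $\lambda=1$, $\mu_t\to0$, and $\eta=0$. In NFSP, each player independently follows and records its best response with probability $\eta$, and responds to the opponent's recent actual play. Its tabular form with unlimited memory thus corresponds to $\lambda=\mu_t=\eta$. The choice $\lambda=\mu_t=1$ and $\eta=0$ gives fictitious play with beliefs formed from observed play.

### 3.2 Non-Convergence

**Theorem 1.** *Fix $m$, $\lambda$, a sequence $\epsilon_t\to0$, and $\delta\in(0,1)$. There is a two-player zero-sum game with perfect recall and five information sets that has the following properties.*

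1. *Every strategy profile has duality gap at most $2.01$ and reaches every information set with positive probability.*
2. *For every $\eta\in[0,1/5]$, every sequence $\{\mu_t\}$, and every choice of responses satisfying Assumption 1, the output of Algorithm 1 satisfies, with probability at least $1-\delta$,*

$$
\liminf_{t\to\infty}\operatorname{Gap}(\pi_t)\ge0.9\qquad\text{and}\qquad\limsup_{t\to\infty}\operatorname{Gap}(\pi_t)\ge1.95 .
$$

The proof is presented in Section 6. The theorem allows $\epsilon_t\equiv0$ and arbitrary tie-breaking, so a better best-response routine cannot prevent the failure. It also allows $\mu_t\equiv0$, in which case all data are collected against the slowly moving average. Slow movement does not remove the bias, because the memory forgets on the same timescale on which the opponent's average moves.

## 4 Fictitious Self-Play with Almost-Sure Convergence

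In Algorithm 1, the expected increment of $N(I,a)$ at iteration $t$ is

$$
m\lambda\,\phi^{\beta_t}(I,a)\,w_t(I), \tag{2}
$$

where $w_t(I)$ is the reach factor of chance and the sampled opponent. Compared with Equation (1), the only defect is the factor $w_t(I)$. The player cannot compute it, but can measure how often $I$ has recently been visited. This leads to Algorithm 2, which each player runs separately.

> **Algorithm 2: Fictitious Self-Play with Frequency-Corrected Counts**
>
> **Input:** $\alpha_t=(t+1)^{-1/2}$ and $\gamma_t=1/\log(t+2)$. The tables $N$, $D$, and $Q$ start at zero.
>
> For $t=1,2,\dots$:
> 1. Let $\beta_t(I)\in\arg\max_aQ_t(I,a)$, let $\pi_t(a\mid I)\propto N_t(I,a)+t^{7/8}$, and let $\sigma_t(a\mid I)=(1-\gamma_t)\pi_t(a\mid I)+\gamma_t/|\mathcal A(I)|$.
> 2. Play one episode with $\sigma_t$. Observe the own decisions $(I_1,a_1),\dots,(I_n,a_n)$ and the own payoff.
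> 3. For each $j$, set $Q_{t+1}(I_j,a_j)=(1-\alpha_t)Q_t(I_j,a_j)+\alpha_tB_j$. Here $B_j=\max_aQ_t(I_{j+1},a)$ for $j<n$, and $B_n$ is the payoff.
> 4. For each $j$ such that $a_l=\beta_t(I_l)$ for all $l<j$, add $1/\max\{D_t(I_j),t^{-1/8}\}$ to $N(I_j,\beta_t(I_j))$.
> 5. Set $D_{t+1}(I)=(1-\alpha_t)D_t(I)+\alpha_t\mathbf 1\{I\text{ was visited}\}$.
>
> **Output:** $\{\pi_t\}$.

Line 1 is evaluated only at visited information sets. The same is true of Line 5 if one stores $D_t(I)/\prod_{k<t}(1-\alpha_k)$. An iteration therefore uses one episode and $O(1+n\max_I|\mathcal A(I)|)$ arithmetic operations. No knowledge of the tree, the chance probabilities, or the opponent's strategy is needed.

**Theorem 2.** *Suppose that both players run Algorithm 2 in a finite two-player zero-sum game with perfect recall. Then $\operatorname{Gap}(\pi_t)\to0$ and $\operatorname{Gap}(\sigma_t)\to0$ almost surely.*

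The proof is presented in Section 7. The second conclusion says that the strategies actually played also approach the set of equilibria.

## 5 The Necessity of Reach Weights

Since visit counts cause the failure in Theorem 1, one may try to discard reach information altogether. The sequential fictitious play of Hendon et al. (1996) does so by updating

$$
\pi_{t+1}(\cdot\mid I)=\pi_t(\cdot\mid I)+\frac{\beta_t(\cdot\mid I)-\pi_t(\cdot\mid I)}{t+1}\quad\text{for every }I. \tag{3}
$$

Here $\beta_t^i$ is a pure best response to $\pi_t^{-i}$ that is optimal at every information set, including those that its own earlier actions avoid.

**Example 1.** Each player privately decides whether to play Rock and, if not, chooses between Paper and Scissors. Paper wins $1$ against Rock, Rock wins $1$ against Scissors, and Scissors wins $4$ against Paper. Ties pay zero.

**Proposition 1.** *In Example 1, suppose that both players start from the same strategy and use the same deterministic tie-breaking rule. Then, under Equation (3), $\operatorname{Gap}(\pi_t)$ does not converge to zero.*

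The proof is provided in Appendix A. Near the equilibrium, an update toward Scissors moves so much probability away from Rock that the overall probability of Paper increases. This makes Scissors more attractive still, and the iterates are pushed away.

## 6 Proof of Theorem 1

Throughout this section, $\kappa\le10^{-3}$ is a small parameter, $L=\log(1/\kappa)$, and $\omega\in(0,\kappa/4]$ is chosen last. The symbols $c$ and $C$ denote positive absolute constants that may change between lines. We take $\kappa$ small enough for finitely many inequalities such as $CL^3\sqrt\kappa\le10^{-3}$ to hold. Time intervals are sets of integers.

### 6.1 Construction of the Game

Player 1 has two information sets.

- The coin $X$ has four actions. One has sign $-1$ and three have sign $+1$.
- The reporter $R$ has actions $-1$, $0$, and $+1$.

Player 2 has three information sets.

- The coin $Y$ has actions $-1$ and $+1$.
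- The gates $G_+$ and $G_-$ each have the actions *open* and *closed*.

Chance selects a row of the following table. Each of the last three rows appears once for each sign $s\in\{+,-\}$, and with the remaining probability the game ends with payoff zero. A player who moves learns only the name of the information set. We write $a_X$, $a_Y$, and $a_R$ for the signs or values of the chosen actions.

| Probability | Moves | Payoff to player 1 |
|---|---|---|
| $\omega\kappa^2$ | $X$, then $Y$ | $-a_Xa_Y/(\omega\kappa^2)$ |
| $1/4$ | $R$, then $Y$ | $4\kappa\,(a_Ra_Y+\tfrac12\mathbf 1\{a_R=0\})$ |
| $1/4$ | $R$, then $G_s$ if $a_R\ne-s$ | $4\kappa^2$ if $G_s$ is reached and opened, else $0$ |
| $\kappa/4$ | $G_s$ | $-4\kappa^2$ if opened, else $0$ |
| $\omega$ | $G_s$, then $X$ if opened | $0$ |

Each player moves at most once per episode. Hence recall is perfect, and mixtures of strategies are ordinary convex combinations at each information set.

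For a strategy profile, let $x$ and $y$ be the mean signs at $X$ and $Y$. Let $\rho_j$ be the probability of action $j$ at $R$, let $r^s=1-\rho_{-s}$, and let $g^s$ be the probability of opening $G_s$. Note that $r^++r^-\ge1$. The expected payoff is

$$
U=-xy+\kappa\Big((\rho_{+1}-\rho_{-1})\,y+\frac{\rho_0}{2}\Big)+\kappa^2\sum_sg^s(r^s-\kappa), \tag{4}
$$

which does not depend on $\omega$. Since $|U+xy|\le2\kappa$, we have

$$
\big|\operatorname{Gap}-|x|-|y|\big|\le4\kappa . \tag{5}
$$

Together with the first, second, and fourth rows of the table, this proves Part 1 of the theorem.

The mechanism is as follows. The coin $Y$ tries to match $X$, and $X$ tries to differ from $Y$. However, $X$ receives very little data unless a gate is open. After $y$ has been close to $-1$ for a long time, $G_+$ opens and $x$ moves quickly to $+1$. Then $y$ starts to rise. Before it reaches zero, the reporter stops playing $-1$, which both closes $G_+$ and floods its memory with *closed* records. The coin $X$ is thus cut off from data before its best response changes, and it stays at $+1$ while $y$ travels all the way to $+1$. The process then repeats with the signs reversed.

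### 6.2 Best Responses and Counts

We write $x_t,y_t,r_t^s,g_t^s$ for the coordinates of $\pi_t$. A hat denotes the corresponding coordinate of $\beta_t$. A tilde refers to the target $(1-\eta)\pi_t+\eta z_t$, and a bar refers to the sampling mixture $(1-\mu_t)\pi_t+\mu_t\beta_t$. Each barred quantity lies between its plain and hatted versions. Let $\beta_t(s\mid X)$ be the probability that $\beta_t$ chooses sign $s$ at $X$.

**Lemma 2.** *Suppose that $t\ge2$ and $\epsilon_t\le10^{-3}\kappa^7$. Then the following hold for each sign $s$.*

1. *If $sy_t\ge0.3$, then $\beta_t(s\mid X)\le\kappa^4$.*
2. *If $sx_t\ge0.3$, then $s\hat y_t\ge1-2\kappa^4$.*
3. *If $sy_t\le-0.9$, then $\hat r_t^s\le\kappa^4$. If $sy_t\ge-0.36$, then $\hat r_t^s\ge1-\kappa^4$.*
4. *If $\tilde r^s_t\le0.999\kappa$, then $\hat g_t^s\ge1-\kappa^4$. If $(1-\eta)r_t^s\ge1.001\kappa$, then $\hat g_t^s\le\kappa^4$.*

The proof is in Appendix B.1. We next describe the counts. The reach factors in Equation (2) are

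$$
w_t(Y)=\tfrac14+\omega\kappa^2,\qquad w_t(R)=\tfrac34,\qquad w_t(G_s)=\tfrac14(\kappa'+\bar r_t^s),\qquad w_t(X)=\omega(\kappa^2+\bar g_t^++\bar g_t^-),
$$

where $\kappa'=\kappa+4\omega\in[\kappa,2\kappa]$. Accordingly, define

$$
V_t^s=\sum_{k<t}(\kappa'+\bar r_k^s),\qquad
O_t^s=\sum_{k<t}(\kappa'+\bar r_k^s)\,\hat g_k^s,\qquad
W_t^s=\sum_{k<t}(\kappa^2+\bar g_k^++\bar g_k^-)\,\beta_k(s\mid X).
$$

Up to constant factors, these are the accumulated conditional means of the number of records at $G_s$, of *open* records at $G_s$, and of records with sign $s$ at $X$. Let $N_t^s$ be the actual number of records with sign $s$ at $X$ before iteration $t$.

**Lemma 3.** *Let $\kappa$ be sufficiently small in terms of $\delta$. There is $T_0$, depending only on $\kappa,m,\lambda,\delta$, such that the following hold on an event $\mathcal E$ of probability at least $1-2\delta/3$. For all $t\ge T_0$ and both signs $s$,*

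$$
\Big|y_t-\frac1t\sum_{k<t}\hat y_k\Big|\le C\kappa^4,\qquad
\Big|r^s_t-\frac1t\sum_{k<t}\hat r^s_k\Big|\le C\kappa^4,\qquad
\Big|g_t^s-\frac{O_t^s}{V_t^s}\Big|\le C\kappa^3. \tag{6}
$$

*For all $t\ge0$ and both signs $s$,*

$$
N_t^s/L\;\le\;m\lambda\omega\,W_t^s\;\le\;L\,(N_t^s+1). \tag{7}
$$

The proof is in Appendix B.2. Increase $T_0$ so that Lemma 2 applies for all $t\ge T_0$, and set $T_1=\lceil T_0/\kappa^6\rceil$. Neither time depends on $\omega$. From now on we work on $\mathcal E$.

We record two consequences of Equation (6). First, since $1-\hat y_k\ge0$,

$$
k'(1-y_{k'})\ge k(1-y_k)-C\kappa^4k'\qquad\text{for }T_0\le k\le k'. \tag{8}
$$

Second, a gate has a small memory whenever it can be open:

$$
t\ge T_1\ \text{ and }\ r_t^s\le2\kappa\quad\Longrightarrow\quad V_{t+1}^s\le C\kappa Lt. \tag{9}
$$

Indeed, the hypothesis gives $\sum_{k\le t}\hat r_k^s\le3\kappa t$. Hence $r_k^s\le3\kappa t/k+C\kappa^4$ for $\kappa t<k\le t$, while $r_k^s\le1$ for $k\le\kappa t$. Summing $\bar r_k^s\le r_k^s+\hat r_k^s$ proves Equation (9).

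### 6.3 One Half-Cycle

**Definition 1.** A time $u\ge T_1$ is *$s$-ready* if

- (a) $sy_t\le-0.99$ for all $t\in[u/2,u]$;
- (b) $(1-\eta)r_u^s\le1.001\kappa$;
- (c) $g_u^{-s}\le\kappa^{3/2}$;
- (d) $W_u^{-s}\le\sqrt\kappa\,u$ and $N_u^++N_u^-\ge1$.

**Proposition 2.** *On $\mathcal E$, if $u$ is $s$-ready, then there is a $(-s)$-ready time $u'\ge u/(3\kappa)$. Moreover, $\max\{|x_t|,|y_t|\}\ge0.91$ for all $t\in[u,u']$, and $\min\{|x_{u'}|,|y_{u'}|\}\ge0.99$.*

*Proof.* Lemmas 2 and 3 are symmetric in the sign, so we take $s=+$. Let $u_1=\lceil1.04u\rceil$, and define

$$
u'=\inf\{t>u:(1-\eta)r_t^-\le1.001\kappa\},\qquad \bar u=\min\{u',\lceil30u/\kappa\rceil\}.
$$

By (b), we have $r_u^+\le2\kappa$, so $r_u^-\ge1/2$. Equation (6) then gives $r_t^-\ge u/(2t)-C\kappa^4$ for $t\ge u$. Since $1-\eta\ge4/5$, it follows that $\bar u\ge u/(3\kappa)$.

**Step One: The Gate Opens.** By (a) and Equation (8),

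$$
y_t\le-0.91\qquad\text{for }t\in[u/2,u_1]. \tag{10}
$$

Lemma 2 gives $\hat r_t^+\le\kappa^4$ and $\beta_t(+\mid X)\ge1-\kappa^4$ on this interval. For $t\in[1.01u,u_1]$, condition (b), Equation (6), and the restriction on $z_t$ in Assumption 1 imply

$$
\tilde r_t^+\le\frac{1.001\kappa}{1.01}+C\kappa^4\le0.999\kappa .
$$

At these times, therefore, $\hat g_t^+\ge1-\kappa^4$ and $r_t^+\le2\kappa$.

For $t\in[1.02u,u_1]$, we obtain $O_t^+\ge c\kappa u$, while Equation (9) gives $V_t^+\le C\kappa Lu$. Thus $g_t^+\ge c/L$, and so $\bar g_t^+\ge c/L$. Summing over this interval yields

$$
W_t^+\ge cu/L\qquad\text{for all }t\ge u_1. \tag{11}
$$

**Step Two: The Coin Flips and Stays.** We show by induction that $x_t\ge0.99$ for all $t\in[u_1,\bar u]$. Fix such a $t$, and suppose that $x_k\ge0.99$ for $u_1\le k<t$. This hypothesis is empty when $t=u_1$. By Lemma 2 (2) and Equation (6),

$$
k'(1-y_{k'})\le k(1-y_k)+C\kappa^4k'\qquad\text{for }u_1\le k\le k'\le t. \tag{12}
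$$

We claim that

$$
W_t^-\le C\sqrt\kappa\,u. \tag{13}
$$

Let $v$ be the first time after $u$ with $y_v>-0.3$, so that $v>u_1$ by Equation (10). For $u\le k<v$, we have $\beta_k(-\mid X)\le\kappa^4$. Together with (d) and $t\le Cu/\kappa$, this bounds the contribution of all times before $v$ to $W_t^-$ by $C\sqrt\kappa\,u$. It remains to consider the case $v<t$ and the times in $[v,t)$.

In this case, Equation (12) gives $1.3\le1-y_{v-1}\le2u_1/(v-1)+C\kappa^4$, so $v\le2u$. Moreover, $y_k\ge-0.36$ for all $k\in[0.96v,t]$. This follows from Equation (8) when $k\le v$, since $1.3/0.96<1.355$, and from Equation (12) when $k\ge v$. Lemma 2 (3) and Equation (6) now give

$$
\hat r_k^+\ge1-\kappa^4\ \text{ on }[0.96v,t],\qquad r_k^+\ge0.01\ \text{ on }[0.98v,t].
$$

Consequently, $V_k^+\ge ck$ for $k\in[v,t]$.

Let $k_*$ be the last time up to $t$ with $r_{k_*}^+\le2\kappa$, so that $u\le k_*<0.98v$. By Lemma 2 (4), we have $\hat g_k^+\le\kappa^4$ for $k_*<k\le t$. Using Equation (9) at $k_*$, we get $O_k^+\le C\kappa Lu+2\kappa^4k$ for $k\in[v,t]$. Therefore,

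$$
g_k^+\le\frac{C\kappa Lu}{k}+C\kappa^3\qquad\text{for }k\in[v,t]. \tag{14}
$$

For the other gate, the definition of $u'$ and Lemma 2 (4) give $\hat g_k^-\le\kappa^4$ for $u\le k<u'$. Hence $O_k^-/V_k^-\le O_u^-/V_u^-+\kappa^4$ on $[u,t]$, and (c) implies $g_k^-\le2\kappa^{3/2}$ there. Combining the bounds for the two gates with $t\le Cu/\kappa$, we have

$$
\sum_{k=v}^{t-1}(\kappa^2+\bar g_k^++\bar g_k^-)\le C\kappa L^2u+C\kappa^{3/2}\cdot\frac u\kappa\le C\sqrt\kappa\,u. \tag{15}
$$

This proves Equation (13).

Equations (7), (11), and (13) now imply

$$
N_t^-\le L\,m\lambda\omega W_t^-\le CL^2\sqrt\kappa\;m\lambda\omega W_t^+\le CL^3\sqrt\kappa\,(N_t^++1)\le10^{-3}(N_t^++1).
$$

The counts are integers, and their sum is positive by (d). Thus $N_t^+\ge1$ and $N_t^-\le0.002N_t^+$. It follows that $x_t\ge0.99$, which completes the induction.

**Step Three: The Next Ready Time.** We may now use Step Two with $t=\bar u$. By Equation (12),

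$$
1-y_k\le\frac{2u_1}{k}+C\kappa^4\qquad\text{for }k\in[u_1,\bar u]. \tag{16}
$$

In particular, $y_k\ge0.9$ on $[25u,\bar u]$, so $v<\bar u$ and Equations (14) and (15) apply. On the same interval, $\hat r_k^-\le\kappa^4$, which gives $r_{\bar u}^-\le25u/\bar u+C\kappa^4$. If $\bar u=\lceil30u/\kappa\rceil$, this bound is less than $\kappa$, so $u'\le\bar u$. Therefore $u'=\bar u$ in all cases.

We check that $u'$ is $(-)$-ready, using $u'\ge u/(3\kappa)$.

- Condition (a) follows from Equation (16).
- Condition (b) holds by the definition of $u'$.
- For (c), Equation (14) gives $g_{u'}^+\le C\kappa^2L\le\kappa^{3/2}$.
- For (d), each summand of $W^+$ is at most $3$. Equation (15) then gives $W_{u'}^+\le3v+C\sqrt\kappa\,u\le7u\le\sqrt\kappa\,u'$.

Finally, $|y_t|\ge0.91$ on $[u,u_1]$, $x_t\ge0.99$ on $[u_1,u']$, and $y_{u'}\ge0.99$. $\square$

### 6.4 Entering the Cycle

Let $\tau$ be the first iteration in which a decision at $X$ is recorded. Since $\omega\kappa^2\le w_t(X)\le3\omega$, the time $\tau$ is finite almost surely, and $\mathbb P(\tau<T_1)\le3m\omega T_1$. Choose $\omega$ so that this probability is at most $\delta/3$. We claim that on $\mathcal E\cap\{\tau\ge T_1\}$, the time $u=\tau+1$ is $(-)$-ready.

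For $t\le\tau$, the strategy at $X$ is uniform, so $x_t=1/2$. Applying Lemma 2 and Equation (6) repeatedly gives the following.

1. We have $\hat y_t\ge1-2\kappa^4$ on $[T_0,\tau]$, and hence $y_t\ge0.99$ on $[T_0/\kappa,u]$. This gives (a).
2. On $[T_0/\kappa,u]$, we then have $\hat r_t^-\le\kappa^4$ and $\beta_t(+\mid X)\le\kappa^4$. Hence $r_t^-\le C\kappa^2$ on $[T_0/\kappa^3,u]$, and $W_u^+\le C\kappa^4u$. This gives (b) and (d).
3. On $[T_0/\kappa^3,u]$, we have $r_t^+\ge1/2$, so $\hat g_t^+\le\kappa^4$. Hence $O_u^+\le C\kappa^3u$, while $V_u^+\ge\kappa u$. It follows that $g_u^+\le C\kappa^2$, which gives (c).

With probability at least $1-\delta$, Proposition 2 therefore produces an unbounded sequence of ready times. By Equation (5), the gap is at least $0.91-4\kappa\ge0.9$ from the first ready time onward. At every later ready time, it is at least $1.98-4\kappa\ge1.95$. This completes the proof of Theorem 1. $\square$

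## 7 Proof of Theorem 2

Let $\mathcal F_t$ be the history before episode $t$. In this section, constants may depend on the game. We need the following tracking lemma, whose proof is in Appendix B.3.

**Lemma 4.** *Let $Z_{t+1}=Z_t+\alpha_t\chi_t(B_t-Z_t)$ with $Z_1=0$, where $\chi_t\in\{0,1\}$ and $B_t$ are $\mathcal F_{t+1}$-measurable and uniformly bounded. Let $p_t=\mathbb E[\chi_t\mid\mathcal F_t]$, and suppose that $\mathbb E[\chi_tB_t\mid\mathcal F_t]=p_t(\theta_t+e_t)$ for a bounded adapted sequence $\theta_t$. Suppose that, almost surely,*

$$
p_t\ge t^{-o(1)},\qquad|\theta_{t+1}-\theta_t|\le t^{-3/4+o(1)},\qquad e_t=O(t^{-1/5}).
$$

*Then $Z_t-\theta_t=O(t^{-1/5})$ almost surely.*

**Step One: The Environment Changes Slowly.** In one iteration, $N_t(I,a)+t^{7/8}$ changes by at most $t^{1/8}+1$. Hence every probability $\sigma_t(a\mid I)$ changes by $O(t^{-3/4})$. Because of the exploration term, every history has probability at least $t^{-o(1)}$. Let $d_t(I)$ be the probability of visiting $I$ in episode $t$, given $\mathcal F_t$. It is a polynomial in $\sigma_t$, so it also changes by $O(t^{-3/4})$.

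By perfect recall, a player who faces $\sigma_t^{-i}$ is in a finite-horizon Markov decision process whose states are its information sets. Let $Q_t^*$ be the optimal action-value function of this process. The transition probabilities are ratios of polynomials in $\sigma_t^{-i}$, with denominators at least $t^{-o(1)}$. Backward induction gives $\|Q_{t+1}^*-Q_t^*\|_\infty\le t^{-3/4+o(1)}$.

**Step Two: The Tables Track Their Targets.** Apply Lemma 4 to $D_t(I)$ with $\chi_t=1$, $\theta_t=d_t(I)$, and $e_t=0$. Since $d_t(I)\ge t^{-o(1)}$, we obtain

$$
\frac{d_t(I)}{\max\{D_t(I),t^{-1/8}\}}\to1\quad\text{almost surely}. \tag{17}
$$

Next, apply Lemma 4 to $Q_t(I,a)$, with $\chi_t$ indicating a visit to $(I,a)$ and $\theta_t=Q_t^*(I,a)$. The error $|e_t|$ is at most the largest value of $|Q_t-Q_t^*|$ at the player's later information sets, and is zero if there are none. By backward induction, $\|Q_t-Q_t^*\|_\infty\to0$ almost surely. A greedy strategy loses at most $2\|Q_t-Q_t^*\|_\infty$ per decision. Thus $\beta_t^i$ is an $o(1)$-best response to $\sigma_t^{-i}$.

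**Step Three: The Counts Recover the Correct Average.** By perfect recall, the increment of $N(I,a)$ in iteration $t$ equals

$$
\frac{\phi^{\beta_t}(I,a)\,\mathbf 1\{I\text{ was visited}\}}{\max\{D_t(I),t^{-1/8}\}}.
$$

It is at most $t^{1/8}$, and by Equation (17) its conditional mean is $\phi^{\beta_t}(I,a)+o(1)$. Since $\sum_tt^{1/4}/t^2<\infty$, the strong law for martingales gives

$$
n_t(I,a):=\frac{N_t(I,a)+t^{7/8}}{t}=\phi^{\bar\beta_t}(I,a)+o(1)\quad\text{almost surely}.
$$

Let $n_t(I)=\sum_an_t(I,a)$, which equals $\phi^{\bar\beta_t}(I)+o(1)$. Since $\pi_t(a\mid I)=n_t(I,a)/n_t(I)$, we have

$$
|\phi^{\pi_t}(I,a)-n_t(I,a)|\le|\phi^{\pi_t}(I)-n_t(I)|.
$$

Induction from the player's first decisions, where both reach probabilities equal one, yields $\phi^{\pi_t}-\phi^{\bar\beta_t}\to0$. Since $\gamma_t\to0$, we also have $\phi^{\sigma_t}-\phi^{\bar\beta_t}\to0$.

By Step Two, $\beta_t^i$ is therefore an $o(1)$-best response to $\bar\beta_t^{-i}$. Lemma 1 applies on almost every sample path and gives $\operatorname{Gap}(\bar\beta_t)\to0$. The gap is Lipschitz in the realization plans, so the same holds for $\pi_t$ and $\sigma_t$. $\square$

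## 8 Discussion on Assumption 1

Assumption 1 idealizes the reinforcement learning component in order to isolate the averaging step. It permits vanishing exploration, vanishing optimization error, and a replay window covering up to half of the past. We do not verify it for a particular value-learning routine. Theorem 1 also does not address finite reservoirs, function approximation, constant exploration, or $\eta>1/5$.

The counterexample is normalized so that its *expected* payoffs lie in $[-1.01,1.01]$. Its largest terminal payoff is large and occurs on a rare branch. If terminal payoffs are rescaled to $[-1,1]$, the run with exact best responses is unchanged, and the lower bound on the gap becomes the small positive constant $0.9\,\omega\kappa^2$. The theorem rules out a general convergence guarantee, but it does not predict failure in a particular game such as poker.

## 9 Conclusion

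We have shown that the visit-count averaging used by FSP and NFSP can cycle in a zero-sum game, even with exact best responses and unlimited memory. Equal-weight averaging can fail as well. Correcting the counts by an empirical visit frequency gives almost-sure convergence with one episode per iteration.

Two questions remain.

1. Does a sufficiently large anticipatory parameter make the uncorrected algorithm converge?
2. Can the frequency correction be combined with function approximation, where individual information sets are rarely revisited?

# Appendices

## A Proof of Proposition 1

By symmetry, the two players always have the same average strategy. Let $q_t$ be the probability of not playing Rock, and let $p_t$ be the conditional probability of Paper at the second decision. Write $P_t=q_tp_t$ and $S_t=q_t(1-p_t)$. The payoffs of the three moves against this strategy are

$$
u_{\rm R}=S_t-P_t,\qquad u_{\rm P}=1-q_t-4S_t,\qquad u_{\rm S}=4P_t-(1-q_t).
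$$

They satisfy

$$
u_{\rm S}-u_{\rm R}=6P_t-1,\qquad u_{\rm P}-u_{\rm R}=1-6S_t,\qquad u_{\rm S}-u_{\rm P}=6q_t-2. \tag{18}
$$

The game has value zero, and $4u_{\rm R}+u_{\rm P}+u_{\rm S}=0$. An optimal strategy must therefore make all three payoffs zero, which forces $(q,p)=(1/3,1/2)$. Suppose for contradiction that the gap tends to zero. Then $(q_t,p_t)\to(1/3,1/2)$.

We first show that Scissors is played by $\beta_t$ infinitely often. Otherwise, every late step is of one of three types: Paper, Rock with Paper at the unreached decision (type RP), or Rock with Scissors there (type RS). By Equation (3), Paper steps have limiting frequency $1/3$, and RS steps have limiting frequency $1/2$.

By Equation (18), an RS step requires $q_t\ge1/3$, and an RP step requires $q_t\le1/3$. Both decrease $q_t$. Thus every run of RS steps is finite, and a late run that starts at time $t$ is preceded by a Paper step. That Paper step requires $S_{t-1}\le1/6$ and increases $S$ by

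$$
\frac{(1-2q_{t-1})(1-p_{t-1})}{t}+O(t^{-2})=\frac{1/6+o(1)}{t}.
$$

Since Rock is a best response at time $t$, we also have $P_t\le1/6$. Therefore,

$$
q_t=P_t+S_t\le\frac13+\frac{1/6+o(1)}{t},\qquad q_{t+1}=q_t-\frac{1/3+o(1)}{t}<\frac13 .
$$

The run thus has length one. Every late RS step is then preceded by a Paper step, which contradicts the two limiting frequencies.

Now take a large $t$ at which Scissors is played, so that $P_t\ge1/6$ and $q_t\ge1/3$. If Scissors is played at all times in $[t,n)$, then with $z=t/n$,

$$
q_n=1-(1-q_t)z,\qquad P_n=p_t\,z\,\big(1-(1-q_t)z\big).
$$

Since $1-q_t$ is close to $2/3$, the last expression is strictly decreasing in $z$ on $[4/5,1]$. Hence $P_n>1/6$ and $q_n>1/3$ for $t<n\le5t/4$. By Equation (18) and induction, Scissors is the unique best response throughout this interval. At $n=\lfloor5t/4\rfloor$, we obtain $q_n=7/15+o(1)$, which contradicts $q_n\to1/3$. $\square$

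## B Proofs of the Technical Results in Sections 6 and 7

### B.1 Proof of Lemma 2

For a fixed opponent, Equation (4) is a constant plus a sum of linear functions, one for each of the player's information sets. An $\epsilon_t$-best response therefore places probability at most $\epsilon_t/\Delta$ on the actions whose coefficient is worse than the best one by at least $\Delta$. It suffices to exhibit a margin $\Delta\ge10^{-3}\kappa^3$ in each case.

Since $\eta\le1/5$, for every $b\in[-1,1]$ and either sign $s$, the inequality $sy_t\ge b$ implies $s\tilde y_t\ge0.8b-0.2$. The same holds for $x$.

1. We have $s\tilde y_t\ge0.04$, so sign $s$ at $X$ is worse than sign $-s$ by at least $0.08$.
2. We have $s\tilde x_t\ge0.04$, so action $-s$ at $Y$ is worse for player 2 by at least $2(0.04-\kappa)$.
3. The coefficient of action $j$ at $R$ is $\kappa(j\tilde y_t+\frac12\mathbf 1\{j=0\})$ plus a term in $[0,2\kappa^2]$. If $sy_t\le-0.9$, then $-s\tilde y_t\ge0.52$, and action $-s$ beats both other actions by at least $0.01\kappa$. If $sy_t\ge-0.36$, then $-s\tilde y_t\le0.488$, and action $0$ beats action $-s$ by at least $0.01\kappa$.
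4. Opening $G_s$ changes player 2's payoff by $\kappa^2(\kappa-\tilde r_t^s)$, and $\tilde r_t^s\ge(1-\eta)r_t^s$. In both cases, the margin is at least $10^{-3}\kappa^3$. $\square$

### B.2 Proof of Lemma 3

For a pair $(I,a)$, let $A_t(I,a)$ be the sum of the conditional means in Equation (2) over the iterations before $t$. The increments of $N_t(I,a)$ lie in $[0,m]$, so the Azuma–Hoeffding inequality gives

$$
\mathbb P\big(|N_t(I,a)-A_t(I,a)|>m\lambda\kappa^4t\big)\le2\exp(-\lambda^2\kappa^8t/2).
$$

Choose $T_0$ so that the sum of these bounds, over $t\ge T_0$ and the nine pairs with $I\ne X$, is at most $\delta/3$. The total $\sum_aA_t(I,a)$ is at least $m\lambda t/4$ for $I\in\{Y,R\}$, and at least $m\lambda\kappa t/4$ for a gate. Since $w_t(Y)$ and $w_t(R)$ are constant in $t$, taking ratios gives Equation (6).

For Equation (7), fix $s$, and write $N_t=N_t^s$ and $A_t=m\lambda\omega W_t^s$. The count $N_t$ is a sum of indicators whose conditional means sum to $A_t$. Hence, for every real $\theta$,

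$$
\exp\big(\theta N_t-(e^\theta-1)A_t\big)
$$

is a nonnegative supermartingale starting at one. By Ville's inequality, it ever reaches a level $b$ with probability at most $1/b$.

First take $e^\theta=L$. If $N_t=n\ge1$ and $A_t<n/L$, the supermartingale is at least $(L/e)^n$. Thus, for $L\ge2e$,

$$
\mathbb P(\exists t:N_t>LA_t)\le\sum_{n\ge1}(e/L)^n\le2e/L .
$$

Next take $\theta=-1$. If $A_t>L(N_t+1)$, the supermartingale is at least $e^{L/2}$, which happens with probability at most $e^{-L/2}$. Over both signs, Equation (7) fails with probability at most $4e/L+2e^{-L/2}$. This is at most $\delta/3$ for small $\kappa$. $\square$

### B.3 Proof of Lemma 4

Let $E_k=Z_k-\theta_k$. Then

$$
E_{k+1}=(1-\alpha_kp_k)E_k+\alpha_kp_ke_k+\alpha_k\zeta_k-(\theta_{k+1}-\theta_k),
$$

where $\zeta_k=\chi_k(B_k-Z_k)-\mathbb E[\chi_k(B_k-Z_k)\mid\mathcal F_k]$ is a bounded martingale difference. For large $t$, unroll this recursion from $t_0=t-\lceil t^{0.52}\rceil$. The weights $\Phi_k=\prod_{j=k+1}^{t-1}(1-\alpha_jp_j)$ lie in $[0,1]$, are nondecreasing in $k$, and satisfy $\sum_k\Phi_k\alpha_kp_k\le1$. We bound the four resulting terms.

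1. The initial error is bounded and is multiplied by at most $\exp(-t^{0.02-o(1)})$.
2. The terms $e_k$ contribute at most $\max_{t_0\le k<t}|e_k|=O(t^{-1/5})$.
3. The changes of $\theta_k$ contribute at most $t^{0.52-0.75+o(1)}$.
4. By summation by parts, the noise contributes at most $2\max_{t_0\le n<t}|\sum_{k=t_0}^n\alpha_k\zeta_k|$. Since $\sum_{k=t_0}^{t-1}\alpha_k^2=O(t^{-0.48})$, the maximal Azuma–Hoeffding inequality and the Borel–Cantelli lemma bound this by $O(t^{-0.24}\log t)$ almost surely.

Each term is $O(t^{-1/5})$, which proves the lemma. $\square$
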